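# Flat Minima Need No Prior To Generalize For Polynomial Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

The original argument for flat minima treats the log-volume of a basin as a description length. Dinh et al. (2017) showed that this volume is ill-defined for deep networks and depends on the parametrization. Its rigorous versions measure it under a prior fixed before training, and so also pay for the location of the basin, at a cost that can be linear in the number of parameters. This paper proves that the location is free for every network whose output is polynomial in its parameters. If the training outputs are constant to precision $\epsilon$ on a fraction $v$ of a convex window, then the average generalization gap on that fraction is $O\big(\sqrt{\log(2/v)\log n/n}\big)$, plus a term of order $1/n$. The data distribution is arbitrary, and both the window and the parametrization may be chosen after training. The norm and the number of parameters enter only through logarithms, in the lower-order term and in the number of digits of precision required. The first term is optimal up to a logarithm, and the exponent of the required precision is optimal up to a constant factor.

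## 1 Introduction

Large networks can fit almost any labels (Zhang et al., 2017), so a guarantee on their test error must come from some property of the solution that was found. One of the oldest candidates is *flatness*. Building on Hinton & van Camp (1993), Hochreiter & Schmidhuber (1997) argued that a large region of nearly constant error has a short description and should therefore generalize. Dinh et al. (2017) showed that this cannot be taken literally. Scaling symmetries give every basin infinite volume and make the curvature arbitrarily large, and reparametrizations can reorder minima at will.

The standard repair is *PAC-Bayesian* (McAllester, 1999; Dziugaite & Roy, 2017; Neyshabur et al., 2017). It measures volume under a prior that does not depend on the sample, or barely does (Dziugaite & Roy, 2018). The resulting quantity is no longer local. Suppose that a basin fills a fraction $v$ of a ball of radius $r$, placed somewhere in a ball of radius $R$ in $\mathbb R^p$. The cost under a uniform prior is

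$$\log(1/v)+p\log(R/r).$$

Only the first term is flatness. The second pays for the location, and it makes the bound vacuous when $p$ exceeds the sample size $n$. Gaussian priors replace it by a term in the norm of the weights (Foret et al., 2021).

Other works have proposed scale-invariant measures (Tsuzuku et al., 2020; Petzka et al., 2021; Miyagawa, 2026), with guarantees that still need a prior or assumptions on the data. The flattest minima are known to generalize in particular statistical models (Ding et al., 2024; Vardhan et al., 2026) and can fail in others (Wen et al., 2023). Random interpolators of a narrow teacher generalize (Buzaglo et al., 2024; Yoshida et al., 2025), which is a statement about global volume. Closest in spirit is *singular learning theory* (Watanabe, 2009; Lau et al., 2023), which studies the exponent of the local volume as $\epsilon\to0$. Muta & Imaizumi (2026) derive from this exponent a bound that holds near a fixed minimizer of the population loss.

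We return to the original question: does the volume of a basin of the training loss, measured locally and at finite precision, certify generalization by itself? For networks of degree $\Delta$ in their parameters, we show that it does. Simultaneously for all regions $E$ on which the training outputs are constant up to $\epsilon$, the average gap on $E$ is at most of order

$$\sqrt{\frac{\Lambda\log n}{n}}+\frac{\Lambda\,\Delta\log(npR)}{n},\qquad \Lambda=1+\log\frac{\operatorname{vol}(\text{$\sigma$-neighbourhood of }E)}{\operatorname{vol}(E)},$$

as soon as $\epsilon\le(\sigma/npR)^{O(\Delta)}$ (Theorem 3). The statement is false at precision $(2n\sigma)^\Delta$, and for rectifiers it is false at every precision (Theorem 4). A reparametrization changes the precision required and adds at most one to $\Lambda$ (Theorem 5).

The proof continues the basin into complex parameter space until it is so large that its starting point no longer matters. A bound of Bézout type shows that only about $\Lambda$ training examples constrain this continuation, which turns flatness into a form of sample compression.

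## 2 Definitions of flatness

We consider supervised problems with a scalar output. The sample $S=(x_i,y_i)_{i\le n}$, with $n\ge3$, is drawn i.i.d. from an arbitrary distribution. The prediction function $f_w$ has parameter $w\in\mathbb R^p$. The loss $\ell(\cdot,y)$ is $1$-Lipschitz with values in $[0,1]$, and

$$L(w)=\mathbb E\,\ell(f_w(x),y),\qquad L_S(w)=\frac1n\sum_i\ell(f_w(x_i),y_i).$$

We write $F(w)=(f_w(x_i))_{i\le n}$ for the vector of training outputs and fix a radius $R\ge1$. The letter $C$ denotes absolute constants that may change from line to line.

Like Hochreiter & Schmidhuber (1997), we ask that the training outputs barely move. It will be convenient to allow weighted regions.

**Definition 1.** A probability density $\rho$ on $\mathbb R^p$ is *$\epsilon$-flat* if there is a vector $t\in[-n,n]^n$ such that $\|w\|_2\le R$ and $\|F(w)-t\|_\infty\le\epsilon$ whenever $\rho(w)>0$.

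Typically $t=F(\theta)$ for a minimum $\theta$. This minimum need not fit the labels, which may be noisy.

A raw volume has units, and must be compared with another volume. We compare a region with its own neighbourhood.

**Definition 2.** For $0<\sigma\le1$, let $\rho^\sigma(c)$ be the essential supremum of $\rho$ on the open Euclidean ball of radius $\sigma$ around $c$. The *volume $\sigma$-sharpness* of $\rho$ is

$$\Lambda_\sigma(\rho)=\log\int\rho^\sigma(c)\,dc\ \ge 0 .$$

If $\rho$ is uniform on a set $E$ with $\sigma$-neighbourhood $E_\sigma$, then

$$\Lambda_\sigma(\rho)\le\log\big(\operatorname{vol}E_\sigma/\operatorname{vol}E\big).$$

For a box with half-widths $a_k$, this is at most $\sum_k\log(1+\sigma/a_k)$, so that only the thin directions count. In general $E$ may be curved or disconnected. Translating $E$ does not change $\Lambda_\sigma$.

## 3 Properties of polynomial networks

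**Definition 3.** A *polynomial network of degree $\Delta\ge1$* is a model $f_w(x)$, measurable in $x$, that is a real polynomial of degree at most $\Delta$ in $w$. We assume that $|f_w(x)|\le B$ for all $x$ and all $\|w\|_2\le1$, where $B\ge1$.

Nothing else is assumed about the dependence on $x$. A network with $K$ weight matrices and a polynomial activation of degree $q$ has $\Delta=1+q+\dots+q^{K-1}$. Deep linear networks, and gated networks whose gates are fixed functions of the input, have $\Delta=K$. Linear attention, bilinear layers and tensor factorizations are also included. These models have the symmetries exploited by Dinh et al. (2017). For the activation $z^q$, for instance, $(\theta_1,\theta_2)$ and $(\alpha\theta_1,\alpha^{-q}\theta_2)$ are observationally equivalent.

A polynomial network can be evaluated at complex parameters. This section uses that fact to prove a deterministic property of its flat regions.

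### 3.1 Complex parameters

A function on $\mathbb C^m$ is *plurisubharmonic* (psh) if it is upper semicontinuous and subharmonic on complex lines. It is *log-psh* if its logarithm is psh. Log-psh functions are psh, include moduli of polynomials, and are closed under sums, maxima and positive powers.

Let $dd^c=\frac{i}{2\pi}\partial\bar\partial$. We use four standard facts from the theory of Bedford & Taylor (1976); see Klimek (1991, Chapters 3 and 5) and Demailly (2012, Chapter III).

- **(F1)** For continuous psh functions, $dd^cu_1\wedge\dots\wedge dd^cu_k$ is a closed positive current, and a positive measure when $k=m$. It is local, symmetric and multilinear in the $u_j$. Smooth factors act by the ordinary wedge product.
- **(F2)** Let $u_0\le u_1$ be continuous psh functions that agree outside a compact set. For every continuous psh function $h$,
$$\int h\,\big[(dd^cu_1)^m-(dd^cu_0)^m\big]=\sum_{k=0}^{m-1}\int(u_1-u_0)\,dd^ch\wedge(dd^cu_0)^k\wedge(dd^cu_1)^{m-1-k}\ \ge0 .$$
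- **(F3)** If $u$ is continuous and psh, and $u\le\beta\log(1+\|z\|_2^2)+O(1)$, then $(dd^cu)^m$ has mass at most $\beta^m$.
- **(F4)** Let $J(\zeta)$ solve $J+1/J=2\zeta$ with $|J|\ge1$, and let $V(z)=\max_k\log|J(z_k)|$. Then $V$ is continuous and psh, and it vanishes on the real cube $[-1,1]^m$. The measure $(dd^c\,2V)^m$ is a probability measure carried by this cube. Every polynomial $Q$ of degree at most $\Delta$ satisfies $|Q|\le e^{\Delta V}\max_{[-1,1]^m}|Q|$.

The definition of $J$ gives $\big|e^{V(z)}-2\|z\|_\infty\big|\le1$. Applying (F4) to $w\mapsto f_{w/\sqrt p}(x)$, we obtain

$$|f_z(x)|\le B\,(1+2\sqrt p\,\|z\|_\infty)^\Delta\qquad(z\in\mathbb C^p).\tag{1}$$

**Definition 4.** A function $\Phi:\mathbb C^m\to(0,\infty)$ is *$\beta$-admissible* if it is continuous and log-psh, tends to infinity with $z$, and satisfies $\log\Phi\le\beta\log(1+\|z\|_2^2)+O(1)$. We then set

$$\nu[\Phi]=\frac{e^{-\Phi}\,(dd^c\Phi)^m}{m!\,\beta^m}.$$

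The next statement is a form of Demailly's Lelong–Jensen formula. Its constants do not depend on the dimension.

**Theorem 1.** *Let $m\ge2$ and let $\Phi$ be $\beta$-admissible. Then $\nu[\Phi]$ has mass at most $1$, and every continuous psh function $h\ge0$ satisfies*

$$\int_{\{\Phi\le1\}}h\,(dd^c\log\Phi)^m\le4\beta^m\int_{\{\Phi<2m+2\}}h\,d\nu[\Phi].$$

*Proof.* Fix $T>0$ and let $u_0=\log\Phi$. Let $u_1$ equal $\Phi/T-1+\log T$ on $\{\Phi\le T\}$ and $u_0$ elsewhere, so that $u_1\ge u_0$. Both $u_1$ and $\Phi/T-u_1$ are convex nondecreasing functions of $u_0$, hence psh. In particular $(dd^cu_1)^m\le T^{-m}(dd^c\Phi)^m$.

For all but countably many $T$, neither $(dd^cu_0)^m$ nor $(dd^cu_1)^m$ therefore charges $\{\Phi=T\}$. For these $T$, (F2) reads

$$\int_{\{\Phi<T\}}h\,(dd^c\log\Phi)^m\le T^{-m}\int_{\{\Phi<T\}}h\,(dd^c\Phi)^m,$$

with equality when $h=1$.

Multiply by the probability density $T^me^{-T}/m!$. Taking $h=1$, integrating over all $T$ and using (F3) proves the first claim. For the second, integrate over $1<T<2m+2$. The density has mean $m+1$, so this interval has probability at least $\frac12-\frac1{(m+1)!}\ge\frac14$. ∎

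### 3.2 Continuing a flat region

We now show that every flat region is dominated by measures that depend on a few training inputs and not on the region.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Given a polynomial network, $n$ and $R$, there are a closed polydisc $\mathbb D\subset\mathbb C^p$, centered at $0$ and of radius at most $(npR)^{C}$, and measures $(\pi_I)_{I\subset[n]}$ on $\mathbb D$ of mass at most $1$. Each $\pi_I$ depends on the sample only through $(x_i)_{i\in I}$. Whenever*

$$\epsilon\le\sigma^{21\Delta}(npR)^{-C_0\Delta}\tag{2}$$

*and $\rho$ is $\epsilon$-flat with vector $t$, there are measures $(\nu_I)_{I\subset[n]}$ on $\mathbb D$, with sum $\nu$, such that:*

1. *$\nu$ is carried by $\{z:\|F(z)-t\|_\infty\le n^{-3}\}$;*
2. *$\nu_I\le n^{14|I|}\pi_I$;*
3. *$\sum_Ie^{|I|}\nu_I(\mathbb D)\le500$;*
4. *for every continuous psh function $h\ge0$ on $\mathbb C^p$,*
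$$\int h\rho\,dw\le44\,e^{\Lambda_\sigma(\rho)}\Big(\int h\,d\nu+2e^{-3n}\max_{\mathbb D}h\Big).$$

*Proof.* We may assume that $\Lambda_\sigma(\rho)$ is finite. We add $2n$ parameters that the network ignores, work in dimension $m=p+2n$, and project all measures to $\mathbb C^p$ at the end. Set

$$\kappa=21,\qquad b=\kappa\Delta,\qquad\beta=b\,(1+1/m),\qquad r=20mR,\qquad s=\frac{\sigma}{2\sqrt m},$$

and $\mathbb D=\{\|z\|_\infty\le e^3rm\}$. We abbreviate $f_i(z)=f_z(x_i)$. Until the last step, we fix a center $c\in\mathbb R^p\times\{0\}$ with $\|c\|_2\le R+1$.

**A potential that forgets its center.** Let

$$H_c(z)=\tfrac s2\,e^{V((z-c)/s)},\qquad U(z)=\|z\|_\infty\big(\|z\|_\infty/r\big)^{1/m}.$$

We have $\big|H_c(z)-\|z\|_\infty\big|\le3R$. When $\|z\|_\infty=r/e$, this gives $U\le(1-\frac1{2m})\|z\|_\infty<H_c$. When $\|z\|_\infty\ge er$, it gives $U\ge(1+\frac1m)\|z\|_\infty>H_c$.

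Let $\tilde H_c$ equal $H_c$ for $\|z\|_\infty\le r/e$ and $\max(H_c,U)$ elsewhere. By the first inequality, it is continuous and log-psh. Define the $\beta$-admissible functions

$$G_c=\Big(\frac{\tilde H_c}{e^3r}\Big)^{2b},\qquad G=\Big(\frac{\max(U,1)}{e^3r}\Big)^{2b}.$$

On the open set $O=\{\|z\|_\infty>er\}$ we have $G_c=G$, and $G$ depends on neither $c$ nor $\sigma$. Outside $O$ we have $\tilde H_c\le e^2r$, so that $G_c\le e^{-2b}$.

**The measure and its pieces.** Let

$$\Psi=n^{10}\sum_{i\le n}|f_i-t_i|^2,\qquad\Phi=G_c+\Psi,\qquad\nu_c=\nu[\Phi].$$

The function $\Phi$ is $\beta$-admissible, and $\{\Phi<2m+2\}\subset\mathbb D$. Each form $dd^c|f_i-t_i|^2=\frac{i}{2\pi}df_i\wedge\overline{df_i}$ is independent of $t_i$ and has square zero. Expanding $(dd^c\Phi)^m$ therefore gives $\nu_c=\sum_{I\subset[n]}\nu_{c,I}$, where

$$\nu_{c,I}=\frac{e^{-G_c-\Psi}}{\beta^m}\,\frac{(dd^cG_c)^{m-|I|}}{(m-|I|)!}\wedge\bigwedge_{i\in I}n^{10}\,dd^c|f_i|^2 .\tag{3}$$

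**The real basin is dominated.** Let $\mu_c=\big(dd^c\,2V((\cdot-c)/s)\big)^m$. This is a probability measure on the real cube $Q_c=c+[-s,s]^m$. Let $E=\{w\in\mathbb R^m:\|F(w)-t\|_\infty\le\epsilon\}$.

On $Q_c$, the function $G_c$ equals the constant $g_0=(s/2e^3r)^{2b}$. On $E$, we have $\Psi\le n^{11}\epsilon^2$. Since $m\le3np$, we can choose $C_0$ so that (2) implies $n^{11}\epsilon^2<g_0/m$. Then $E\cap Q_c$ lies both in $\{\Phi\le1\}$ and in the open set

$$\Omega=\{\|z\|_\infty<r/e,\ \Psi<G_c/m\}.$$

The function $(a,a')\mapsto\log(e^a+e^{a'})-(1-\frac1m)a$ is convex, and it is nondecreasing in both variables on the half-plane $a'<a-\log m$. Hence $\log\Phi-(1-\frac1m)\log G_c$ is psh on $\Omega$. By (F1),

$$(dd^c\log\Phi)^m\ge(1-\tfrac1m)^m\,b^m\mu_c\ge\tfrac14\,b^m\mu_c\qquad\text{on }\Omega.$$

As $(\beta/b)^m\le e$ and $16e\le44$, Theorem 1 yields

$$\int_Eh\,d\mu_c\le44\int_{\mathbb D}h\,d\nu_c .\tag{4}$$

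**Few examples are active.** Fix $1\le j\le n$. Let $\xi=1+\Psi$ and

$$\omega=\frac{e^{-G_c}}{\beta^m}\,\frac{(dd^cG_c)^{m-j}}{(m-j)!}\wedge\frac{(dd^c\Psi)^j}{j!},$$

so that $\sum_{|I|=j}\nu_{c,I}=e^{1-\xi}\omega$.

For $\tau>0$, put $X=(\xi/\tau)^\kappa$. The function $G_c+X$ is still $\beta$-admissible, because each $f_i$ has degree at most $\Delta$ and $\kappa\Delta\le\beta$. Moreover $dd^cX\ge(\kappa X/\xi)\,dd^c\Psi$ as smooth forms. Keeping only the $j$-th term in the binomial expansion of $\nu[G_c+X]$, whose mass is at most $1$, we get

$$\int e^{-X}(\kappa X/\xi)^j\,d\omega\le1 .$$

Average this over $\tau$ with density $\frac12e^{-\tau/2}$. For fixed $\xi$, the values of $\tau$ for which $j\le X\le2j$ form a subinterval of $(0,\xi]$ of length $\xi j^{-1/\kappa}(1-2^{-1/\kappa})\ge\xi/(2\kappa j)$. On this interval, $X^je^{-X}\ge(2j/e^2)^j$. It follows that

$$\int\xi^{1-j}e^{-\xi/2}\,d\omega\le4\kappa j\,\Big(\frac{e^2}{2\kappa j}\Big)^j .$$

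Since $\xi^{j-1}e^{-\xi/2}\le(2j/e)^{j-1}$ and $\kappa>e^3$, we conclude that

$$\sum_{|I|=j}\nu_{c,I}(\mathbb C^m)\le2e^2\kappa\,(e/\kappa)^j\le311\,e^{-2j}.\tag{5}$$

This also holds trivially for $j=0$.

**Two negligible sets.** Outside $O$ we have $e^{2b}G_c\le1$. Since $m-|I|\ge n$, comparing the expansions (3) term by term gives $\nu[e^{2b}G_c+\Psi]\ge e^{2bn-1}\nu_c$ there. Hence $\nu_c(O^c)\le e^{-3n}$.

In the same way, $\nu[G_c+\Psi/2]\ge2^{-n}e^{\Psi/2}\nu_c$ everywhere. Hence $\nu_c(\Psi>9n)\le e^{-3n}$.

Let $\mathcal G=\mathbb D\cap O\cap\{\Psi\le9n\}$. This set does not depend on $c$, and

$$\nu_c(\mathbb D\setminus\mathcal G)\le2e^{-3n},\qquad\|F-t\|_\infty\le3n^{-9/2}\le n^{-3}\ \text{ on }\mathcal G.\tag{6}$$

**The reference measures.** Let $\pi_I$ be the restriction to $\mathbb D$ of

$$\frac{e^{-G-n^{-2}\sum_{i\in I}|f_i|^2}}{\beta^m}\,\frac{(dd^cG)^{m-|I|}}{(m-|I|)!}\wedge\bigwedge_{i\in I}n^{-2}\,dd^c|f_i|^2 .$$

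This is one term of $\nu\big[G+n^{-2}\sum_{i\in I}|f_i|^2\big]$, so its mass is at most $1$. It depends measurably on $(x_i)_{i\in I}$, and not at all on $c$, $\sigma$, $t$ or the other examples.

Because $|t_i|\le n$, we have $n^{-2}|f_i|^2\le n^{10}|f_i-t_i|^2+2$. Because $G_c=G$ on the open set $O$, it follows from (3) that

$$\nu_{c,I}\le(e^2n^{12})^{|I|}\pi_I\le n^{14|I|}\pi_I\qquad\text{on }\mathcal G.\tag{7}$$

**Averaging over the center.** Define

$$\nu_I=e^{-\Lambda_\sigma(\rho)}\int_{\mathbb R^p}\rho^\sigma(c)\;\nu_{c,I}|_{\mathcal G}\;dc .$$

This is a probability mixture over centers of norm at most $R+1$. Claims 1, 2 and 3 follow from (6), (7) and (5) respectively.

The projection of $\mu_c$ to $\mathbb R^p$ is the law of $c+u$, for a random vector $u$ with $\|u\|_2\le\sigma/2$ whose law does not depend on $c$. For each $u$, we have $\rho(c+u)\le\rho^\sigma(c)$ for almost every $c$. Since $\rho$ is $\epsilon$-flat,

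$$\int h\rho\,dw=\mathbb E_u\int h(c+u)\rho(c+u)\,dc\le\int\rho^\sigma(c)\int_Eh\,d\mu_c\;dc .$$

Claim 4 now follows from (4) and (6). ∎

Taking $h=1$ shows that $\nu$ has mass at least of order $e^{-\Lambda_\sigma}$ when $\Lambda_\sigma\le n$. The sets $I$ of size $j$ carry mass $O(e^{-j})$. Most of $\nu$ is thus built from $O(1+\Lambda_\sigma)$ examples.

The idea that complex analytic sets cannot be small, in a dimension-free sense, goes back to Lelong's monotonicity formula; see Klartag (2018) for a Gaussian form. Here the starting set is real, the equations hold only approximately, and their number is replaced by $\Lambda_\sigma$.

## 4 Polynomial networks and flat minima

### 4.1 A bound without a prior

**Theorem 3.** *Fix a polynomial network of degree $\Delta$, a data distribution, $R\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds simultaneously for all $\sigma\in(0,1]$, all $\epsilon$ satisfying (2), and all $\epsilon$-flat densities $\rho$:*

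$$\mathbb E_{w\sim\rho}\,|L(w)-L_S(w)|\ \le\ C\sqrt{\frac{A\log n}{n}}+C\,\frac{A\,D}{n},$$

*where*

$$A=\Lambda_\sigma(\rho)+\log\frac2\delta,\qquad D=\log B+\Delta\log(npR).$$

The first two steps of the proof adapt the PAC-Bayesian treatment of sample compression (Littlestone & Warmuth, 1986; Laviolette & Marchand, 2007). They produce one distant complex parameter that generalizes. The last step shows that the real basin makes the same predictions as that parameter on unseen data.

*Proof.* Extend $L$ and $L_S$ to $\mathbb C^p$ by applying the loss to $\operatorname{Re}f_z$. Put

$$g(z)=|L(z)-L_S(z)|,\qquad d(z,z')=\Pr_x\big(|f_z(x)-f_{z'}(x)|>2n^{-3}\big).$$

Let $\chi(z,z')$ be the indicator of $\|F(z)-F(z')\|_\infty\le2n^{-3}$.

**One event for all regions.** Condition on the examples in $I$, which fixes $\pi_I$. For fixed $z$, let $\tilde g$ be the gap computed on the other $n'=n-|I|$ examples, with $\tilde g=0$ if $n'=0$. Then $ng\le|I|+n'\tilde g$, so $ng^2/2\le|I|+n'\tilde g^2$. Hoeffding's inequality gives $\mathbb E\,e^{n'\tilde g^2}\le3$. Therefore

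$$\mathbb E\int e^{ng^2/2}\,d\pi_I\le3e^{|I|}.$$

Now condition on the examples in $I\cup I'$. For fixed $z$ and $z'$, the probability that $\chi=1$ is at most $(1-d)^{n-|I\cup I'|}$. Therefore

$$\mathbb E\iint\chi\,e^{nd}\,d\pi_I\,d\pi_{I'}\le e^{|I|+|I'|}.$$

Sum these quantities with weights $(en)^{-|I|}$ and $(en)^{-|I|-|I'|}$. Since $\sum_In^{-|I|}\le e$, the total expectation is at most $3e+e^2\le16$. By Markov's inequality, both weighted sums are at most $16/\delta$ with probability at least $1-\delta$. This event does not involve $\rho$, $\sigma$ or $\epsilon$, and we assume from now on that it holds.

**A complex parameter that generalizes.** Take any $\rho$ as in the statement and write $\Lambda=\Lambda_\sigma(\rho)$. The bound is trivial unless $A\log n$ is a small fraction of $n$. We may thus assume that $\Lambda\le n$ and that $n$ exceeds a large absolute constant.

Let $\nu_I$ be given by Theorem 2, and set

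$$Z(z')=\sum_In^{-16|I|}\int e^{nd(z,z')}\,d\nu_I(z).$$

By claim 1, $\chi=1$ almost everywhere for $\nu\otimes\nu$. By claim 2 and $en\le n^2$, we have $n^{-16|I|}\nu_I\le(en)^{-|I|}\pi_I$. Together with claim 3, this gives

$$\sum_{I'}\int\Big[e^{|I'|}+n^{-16|I'|}\Big(e^{ng(z')^2/2}+Z(z')\Big)\Big]\,d\nu_{I'}(z')\le\frac{532}{\delta}.$$

Claim 4 with $h=1$ gives $\nu(\mathbb D)\ge e^{-\Lambda}/88$. Hence there are a set $I'$ and a point $z'\in\mathbb D$, with $\|F(z')-t\|_\infty\le n^{-3}$, at which the bracket is at most $e^{CA}$. Its first term shows that $|I'|\le CA$. The other two then show that

$$g(z')\le C\sqrt{\frac{A\log n}n},\qquad Z(z')\le e^{CA\log n}.\tag{8}$$

Let $\alpha=1/(1+16\log n)$, so that $n^{16\alpha/(1-\alpha)}=e$. Hölder's inequality and claim 3 give

$$\int e^{\alpha nd(z,z')}\,d\nu(z)\le Z(z')^\alpha\Big(\sum_Ie^{|I|}\nu_I(\mathbb D)\Big)^{1-\alpha}\le e^{CA}.\tag{9}$$

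**Returning to the real basin.** Let $B'$ be the bound on $|f_z(x)|$ over $\mathbb D$ given by (1), and let $\gamma=1/\log(1+2n^2B')$. Then $1\le1/\gamma\le CD$. Define

$$\varphi(z)=\mathbb E_x\,\frac1{2\pi}\int_0^{2\pi}\Big|1+e^{i\vartheta}n^2\big(f_z(x)-f_{z'}(x)\big)\Big|^\gamma d\vartheta .$$

This function is continuous by (1). It is psh because it is an average of psh functions.

By Jensen's formula and the convexity of the exponential, the average of $|1+e^{i\vartheta}\zeta|^\gamma$ over $\vartheta$ is at least $\max(1,|\zeta|)^\gamma$. It is also at most $(1+|\zeta|)^\gamma$. The upper bound shows that, on $\mathbb D$,

$$\varphi\le e\qquad\text{and}\qquad\varphi(z)\le1+\tfrac2n+2d(z,z').$$

Let $\operatorname{err}(z)=\Pr_x\big(|f_z(x)-f_{z'}(x)|>1/n\big)$. The lower bound shows that, everywhere,

$$\varphi(z)\ge1+(n^\gamma-1)\operatorname{err}(z)\ge n^{\gamma\operatorname{err}(z)}.$$

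Take $h=\varphi^k$ with $k=\alpha n/2\ge1$. This function is psh and is at most $e^n$ on $\mathbb D$. By (9), $\int h\,d\nu\le e^{CA}$. Claim 4 therefore gives $\int h\rho\,dw\le e^{CA}$, and Jensen's inequality gives

$$k\gamma\log n\cdot\mathbb E_\rho\operatorname{err}\le CA.$$

As $k\log n\ge n/34$, we obtain $\mathbb E_\rho\operatorname{err}\le CAD/n$.

Finally, whenever $\rho(w)>0$,

$$|L(w)-L(z')|\le\operatorname{err}(w)+\tfrac1n,\qquad|L_S(w)-L_S(z')|\le\epsilon+n^{-3}\le\tfrac2n .$$

Combining these inequalities with (8) completes the proof. ∎

### 4.2 Volume $\epsilon$-flatness

Theorem 3 applies directly to the quantity of Hochreiter & Schmidhuber (1997), once it is expressed as a fraction of a window.

**Corollary.** *On the event of Theorem 3, let $\theta$ satisfy $\|F(\theta)\|_\infty\le n$, and let $\sigma$ and $\epsilon$ satisfy (2). Let $W$ be any convex subset of the ball of radius $R$ that contains a ball of radius $p\sigma$. Suppose that $\|F(w)-F(\theta)\|_\infty\le\epsilon$ on a set $E\subset W$ of volume $v\operatorname{vol}W$. Then the bound of Theorem 3 holds for $w$ uniform on $E$, with $A=\log\big(2e/(v\delta)\big)$.*

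*Proof.* Dilate $W$ by the factor $1+1/p$ about the center of the inscribed ball. By convexity, the result contains the $\sigma$-neighbourhood of $W$. Hence $\operatorname{vol}E_\sigma\le e\operatorname{vol}W$. ∎

At a zero of the mean squared error, one may take for $E$ the part inside $W$ of the connected sublevel set of Dinh et al. (2017, Definition 1), at level $\epsilon^2/n$. The window may be a ball, an ellipsoid fitted to the Hessian, or the box of Keskar et al. (2017). It may also be small. If $\theta\in W$ and $L$ is $\Gamma$-Lipschitz on $W$, the bound holds for $\theta$ itself after adding $\Gamma\operatorname{diam}W+\epsilon$.

To see the order of magnitude, take $K\ge3$ dense layers of width $H$, so that $p\asymp KH^2$. Suppose that at $\theta$ the output is computed by $h$ units per layer, which receive zero weight from the other units. Only the weights entering these units and the output, at most $KhH$ in number, must be held fixed.

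By (1) and Cauchy's estimate, the $\ell_1$ norm of the gradient of $f_w(x)$ is at most $e^{CD}$ on the ball of radius $R$. Give the fixed weights half-width $\epsilon e^{-CD}$ and all the others half-width $1$, taking $R$ large enough to contain this box. With $\sigma=1/p$ and equality in (2), the box has $\Lambda_\sigma\le CKhHD$. For fixed degree and $h$, the bound is then small once $n$ exceeds $\sqrt p$ by logarithmic factors. This valley is straight and could be analyzed by hand. Theorem 3 gives the same conclusion for every region with that volume ratio, whatever its shape.

### 4.3 Limits of the bound

**Theorem 4.**

1. *For $\Delta\ge1$ and $\sigma\le1/(8n)$, there are a distribution and a polynomial network of degree $\Delta$, with $p=2n$, $B=1$ and $R=2\sqrt p$, such that every sample admits a $(2n\sigma)^\Delta$-flat density with $\Lambda_\sigma\le1$ and with $L-L_S\ge1/4$ on its support.*
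2. *For a single rectified unit, the same holds with a $0$-flat density.*
3. *For every $p\le n$, there are a distribution and a linear model for which some $\epsilon$-flat density satisfying (2) has $\Lambda_\sigma\le Cp\log n$ and an expected gap of at least $\frac14\sqrt{p/n}-2\epsilon$.*

*Proof.* In all three cases, $x$ is uniform on the basis vectors $e_1,\dots,e_p$.

For the first claim, take $y=0$, $\ell(\hat y,y)=\min(1,|\hat y|)$ and $f_w(x)=(w\cdot x)^\Delta$. Let $\rho$ be uniform on the box in which $w_k\in[-p\sigma,p\sigma]$ if $e_k$ occurs in the sample, and $w_k\in[1,2]$ otherwise. Every half-width is at least $p\sigma$, so $\Lambda_\sigma\le p\log(1+1/p)\le1$. On this box, $L_S\le(p\sigma)^\Delta\le1/4$. At least half of the inputs are unseen, so $L\ge1/2$.

For the second claim, take $f_w(x)=\max(w\cdot x,0)$ and replace $[-p\sigma,p\sigma]$ by $[-2,-1]$.

For the third claim, take $f_w(x)=w\cdot x$, independent uniform labels $y=\pm1$, and $\ell(\hat y,y)=\min(1,|\hat y-y|/2)$. Let $Y_k$ be the sum of the labels observed at $e_k$, and let $\theta_k\in\{-1,1\}$ be its sign. Then

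$$L(\theta)-L_S(\theta)=\frac1{2n}\sum_k|Y_k|.$$

We have $\mathbb EY_k^2=n/p$ and $\mathbb EY_k^4\le4(n/p)^2$. Hölder's inequality then gives $\mathbb E|Y_k|\ge\frac12\sqrt{n/p}$. It remains to take $\rho$ uniform on the cube of half-width $\epsilon$ around $\theta$, with $\sigma=1$, $R=2\sqrt p$ and equality in (2). ∎

The best possible exponent of $\sigma$ in (2) thus lies between $\Delta$ and $21\Delta$, and the first term of Theorem 3 is optimal up to a factor $\log n$. A rectifier behaves in this respect like a polynomial of infinite degree.

## 5 Allowing reparametrizations

Dinh et al. (2017) showed that a change of coordinates $w=g(\eta)$ can make any minimum look flat. The next theorem bounds the effect of such a change on our guarantee. The map $g$ may depend on the sample, and the model need not be polynomial in $\eta$.

**Theorem 5.** *Let $g$ be a $C^1$ diffeomorphism of $\mathbb R^p$ such that $g^{-1}$ and $\log|\det\nabla g^{-1}|$ are $M$-Lipschitz on the ball of radius $R+2$, with $M\ge1$. Let $\tilde\rho$ be a density in the coordinates $\eta$ whose image $\rho$ under $g$ is $\epsilon$-flat, where*

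$$\epsilon\le(\sigma/M)^{21\Delta}(npR)^{-C_0\Delta}.$$

*On the event of Theorem 3, and simultaneously for all such $g$, its bound holds with $A=\Lambda_\sigma(\tilde\rho)+1+\log(2/\delta)$.*

*Proof.* We have $\rho(u)=\tilde\rho(g^{-1}(u))\,|\det\nabla g^{-1}(u)|$. The function $\rho^{\sigma/M}$ vanishes outside the ball of radius $R+1$. For $c$ in that ball and $\|u-c\|_2<\sigma/M$, the points $g^{-1}(u)$ and $g^{-1}(c)$ are less than $\sigma$ apart, and the two Jacobians differ by a factor of at most $e^\sigma\le e$. Hence

$$\rho^{\sigma/M}(c)\le e\,\tilde\rho^{\,\sigma}(g^{-1}(c))\,|\det\nabla g^{-1}(c)|.$$

Integrating over $c$ gives $\Lambda_{\sigma/M}(\rho)\le\Lambda_\sigma(\tilde\rho)+1$. We now apply Theorem 3 at the scale $\sigma/M$. ∎

For the rescaling $(\theta_1,\theta_2)\mapsto(\alpha\theta_1,\alpha^{-1}\theta_2)$, we can take $M=\max(\alpha,1/\alpha)$. In general, an adversary who sees the data and distorts the coordinates by a factor $M$ can make an overfitting minimum look flat at coarse precision. The illusion disappears when the outputs are checked to $O(\Delta\log M)$ more digits.

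## 6 Discussion

The examples of Dinh et al. (2017) suggested that flatness can only be meaningful relative to a parametrization, or a prior, that is specified beforehand. We have shown that polynomial networks need no such commitment. The log-volume of a basin, relative to its own neighbourhood, acts as a description length wherever the basin lies, and in any coordinates of bounded distortion. The role of the prior is taken over by the precision at which flatness is measured.

The result has limits. The number of digits required is proportional to the degree, which grows exponentially with depth for nonlinear polynomial activations. Rectifiers with trained gates are excluded. Theorem 4 shows that neither restriction can be removed in general. We do not know whether the factor $D$ in the second term of Theorem 3 is necessary. Finally, the theorem certifies flat regions but does not say that gradient descent finds them.

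## References

Bedford, E. and Taylor, B. A. The Dirichlet problem for a complex Monge–Ampère equation. *Inventiones Mathematicae*, 1976.

Buzaglo, G. et al. How uniform random weights induce non-uniform bias: typical interpolating neural networks generalize with narrow teachers. *ICML*, 2024.

Demailly, J.-P. *Complex Analytic and Differential Geometry*. Online book, 2012.

Ding, L., Drusvyatskiy, D., Fazel, M., and Harchaoui, Z. Flat minima generalize for low-rank matrix recovery. *Information and Inference*, 2024.

Dinh, L., Pascanu, R., Bengio, S., and Bengio, Y. Sharp minima can generalize for deep nets. *ICML*, 2017.

Dziugaite, G. K. and Roy, D. M. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. *UAI*, 2017.

Dziugaite, G. K. and Roy, D. M. Data-dependent PAC-Bayes priors via differential privacy. *NeurIPS*, 2018.

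Foret, P., Kleiner, A., Mobahi, H., and Neyshabur, B. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

Hinton, G. E. and van Camp, D. Keeping the neural networks simple by minimizing the description length of the weights. *COLT*, 1993.

Hochreiter, S. and Schmidhuber, J. Flat minima. *Neural Computation*, 1997.

Keskar, N. S. et al. On large-batch training for deep learning: generalization gap and sharp minima. *ICLR*, 2017.

Klartag, B. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *Journal of Geometric Analysis*, 2018.

Klimek, M. *Pluripotential Theory*. Oxford University Press, 1991.

Lau, E. et al. The local learning coefficient: a singularity-aware complexity measure. arXiv:2308.12108, 2023.

Laviolette, F. and Marchand, M. PAC-Bayes risk bounds for stochastic averages and majority votes of sample-compressed classifiers. *JMLR*, 2007.

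Littlestone, N. and Warmuth, M. Relating data compression and learnability. Technical report, 1986.

McAllester, D. PAC-Bayesian model averaging. *COLT*, 1999.

Miyagawa, T. Symmetry-quotient flatness and generalization. arXiv:2609.31634, 2026.

Muta, A. and Imaizumi, M. Singularity-induced local complexity for high-dimensional learning models. arXiv:2611.02428, 2026.

Neyshabur, B., Bhojanapalli, S., McAllester, D., and Srebro, N. Exploring generalization in deep learning. *NeurIPS*, 2017.

Petzka, H. et al. Relative flatness and generalization. *NeurIPS*, 2021.

Tsuzuku, Y., Sato, I., and Sugiyama, M. Normalized flat minima. *ICML*, 2020.

Vardhan, H., Taheri, H., and Mazumdar, A. Flatness and generalization: learning multi-index models with homogeneous neural networks. arXiv:2606.04429, 2026.

Watanabe, S. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

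Wen, K., Li, Z., and Ma, T. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. *NeurIPS*, 2023.

Yoshida, N., Ishikawa, I., and Imaizumi, M. Zero generalization error theorem for random interpolators via algebraic geometry. arXiv:2512.06347, 2025.

Zhang, C., Bengio, S., Hardt, M., Recht, B., and Vinyals, O. Understanding deep learning requires rethinking generalization. *ICLR*, 2017.
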